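# Dimension-independent robust quantum state learning against efficient adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ copies of a $d$-dimensional state are measured separately, and that an adversary who knows the measurements rewrites a $\gamma$-fraction of the outcomes. Aliakbarpour, Braverman, Chia and Liu showed that every non-adaptive algorithm then has trace-norm error $\Omega(\gamma\sqrt r)$ on rank-$r$ states. For general states, an exponentially small fraction of corruptions is fatal.

We show that the factor $\sqrt r$ disappears when the adversary is computationally bounded. Assuming subexponential hardness of learning with errors (LWE), we give non-adaptive single-copy measurements and a polynomial-time estimator with error $O(\gamma+r\sqrt{d/n})$. Both terms are optimal. The measurements are fully public, and the adversary may be a quantum computer far larger than the honest parties. The same data estimate observables with a corruption error proportional to their operator norm. In the random oracle model, each measurement needs only polylogarithmically many gates.

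We also show that cryptography is unavoidable. Any efficient non-adaptive scheme that beats $\gamma\sqrt d$ by a large enough constant yields a weak form of public-key encryption.

## 1 Introduction

Quantum state tomography turns measurement records into a description of a state, and those records can be damaged or forged. Aliakbarpour, Braverman, Chia and Liu [ABCL25] modeled this with an adversary who knows the measurements and replaces a $\gamma$-fraction of the outcomes. For non-adaptive single-copy measurements, they found the optimal error on rank-$r$ states to be $\tilde\Theta(\gamma\sqrt r)$. Thus an $N$-qubit state cannot be learned once $\gamma$ is of order $2^{-N/2}$. A similar barrier holds for shadow tomography [ABC+25]. A classical distribution, in contrast, can be learned to error $O(\gamma)$ on a domain of any size.

These lower bounds give the adversary unlimited computation. The threats that motivate the model are faulty hardware, human mistakes and hackers, and all of these are efficient processes. For standard measurements this distinction does not matter, because the attack is easy to carry out. But the learner is free to choose other measurements.

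> **Is there a publicly known measurement that makes quantum states as robust to learn as classical distributions, against every efficient adversary?**

We answer yes under a standard lattice assumption, and we show that a positive answer requires public-key cryptography.

### 1.1 Corruption by an efficient adversary

Let $d=2^N$. A *scheme* with security parameter $\lambda$ consists of three algorithms.

- A generator outputs classical strings $(\mathsf{pk},\mathsf{sk})$. The public key $\mathsf{pk}$ completely specifies POVMs $\mathcal M_1,\dots,\mathcal M_n$.
- A device, given $(\mathsf{pk},i)$ and one copy of $\rho$, performs $\mathcal M_i$.
- An estimator, given both keys and $n$ outcomes, outputs $\hat\rho$.

**Definition 1.1 (Efficient $\gamma$-corruption).**

1. The keys are generated and the copies are measured, giving outcomes $c_1,\dots,c_n$.
2. The adversary is a quantum circuit of bounded size, which may depend on $\rho$. It reads $\mathsf{pk}$ and all outcomes. It returns $c_1',\dots,c_n'$ such that $I=\{i:c_i'\ne c_i\}$ has size at most $\gamma n$.
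3. The estimator receives $c_1',\dots,c_n'$.

The adversary knows everything that the devices know, so the devices cannot simply sign their outcomes. It can also run the measurements on states of its choice and keep the outcomes it likes.

There are two differences from [ABCL25]: the adversary is bounded, and the estimator keeps $\mathsf{sk}$ private. Neither helps alone. The lower bound of [ABCL25] holds for each fixed choice of measurements, so a secret does not stop an unbounded adversary. Theorem 4.1 shows that without a secret, an efficient adversary defeats every efficient scheme.

### 1.2 Results

Our hardness assumption is subexponential LWE, stated as Assumption 3.3.

**Theorem 1.2.** *Under Assumption 3.3 there is a constant $C$ with the following property. Let $0<\delta\le 1/2$ and $\lambda\ge C(nd+\log(1/\delta))$. There is a scheme running in time $\mathrm{poly}(n,d,\lambda)$ such that, for every $\gamma$ and every adversary of size at most $2^{\lambda/4}$, each of the following holds with probability at least $1-\delta$.*

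*(a) If $\rho$ has rank at most $r$, the estimator, given $r$, outputs a state with*
$$\|\hat\rho-\rho\|_1\le C\gamma+Cr\sqrt{\frac{d+\log(1/\delta)}{n}}.$$

*(b) For fixed Hermitian $O_1,\dots,O_M$ and $n\ge\log(2M/\delta)$, the estimator outputs numbers $\hat o_k$ such that, for all $k$,*
$$|\hat o_k-\mathrm{Tr}[O_k\rho]|\le 16\gamma\|O_k\|_{\rm op}+C\|O_k\|_{\rm HS}\sqrt{\frac{\log(2M/\delta)}{n}}.$$

So a constant fraction of corruptions can be tolerated in every dimension. The second term in (a) is optimal at constant $\delta$, even for adaptive single-copy measurements without corruption [NZ26]. The first term is also optimal. An efficient adversary can substitute outcomes from another state at rate $\Omega(\gamma)$, and thereby confuse two states at distance $\Omega(\gamma)$. Part (a) also gives state testing with accuracy $O(\gamma)$.

The measurement in Theorem 1.2 uses $\mathrm{poly}(n,d)$ ancillas and gates. A random oracle makes it exponentially smaller.

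**Theorem 1.3.** *Under Assumption 3.3, in the quantum random oracle model, Theorem 1.2 holds for all $\lambda\ge C\log(nd/\delta)$. Each measurement uses $\mathrm{poly}(\lambda)$ gates and one oracle query.*

Finally, an assumption of public-key strength is needed.

**Theorem 1.4 (informal version of Theorem 4.1).** *If an efficient scheme achieves error at most $\min\{1/4,\gamma\sqrt d/800\}$ against all polynomial-time adversaries, then weak, infinitely-often secure public-key encryption exists.*

**Why is encryption alone not enough?** Encrypting the outcomes hides them, but the adversary can still encrypt harmful outcomes of its own. Our measurement has a stronger property: whatever an efficient algorithm submits, its decoded value obeys an approximate Born rule. On average, a forged outcome then has no more influence than a constant number of substituted copies.

**Limitations.** Our measurements need an accurate quantum computer and are not a near-term proposal. Theorem 1.4 is not a full converse, since we do not construct a scheme from arbitrary public-key encryption. We also do not know whether the circuit size of Theorem 1.3 is possible without an oracle.

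### 1.3 Related work

**Robust state learning.** The model and the rate $\tilde\Theta(\gamma\sqrt r)$ are due to [ABCL25]. The follow-up [ABC+25] attains this error with $\tilde O(dr/\gamma^2)$ copies and exponential post-processing. For $M$ observables of norm at most one, it proves an upper bound $\tilde O(\gamma\max_k\|O_k\|_{\rm HS})$ and a worst-case lower bound $\tilde\Omega(\gamma\min\{\sqrt M,\sqrt d\})$. These results concern unbounded adversaries. Our estimator is an empirical mean, as in [GKKT20, HKP20].

**Bounded adversaries.** Computational limits on noise have long been used in coding theory [Lip94, MPSW05]. Locally private protocols suffer from manipulation attacks like those considered here [CSU21, ASZ21], and cryptography can force a user to randomize correctly [AJL04]. In our problem the device's input is a single unknown quantum state, and the device sends one classical message.

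**Classical verification of measurements.** Mahadev [Mah18] used LWE to certify measurements interactively. Non-interactive verification is known with a random oracle [ACGH20, WS26].

The closest cryptographic work is [PM27]. It verifies BQP computations non-interactively in the plain model, using hidden Pauli measurements whose averages agree with those of one pseudo-state. That guarantee prompted us to seek a measurement without an oracle. We use no result from [PM27], but our circuit may be related to theirs, and we do not claim that hiding a measurement is new. Our contribution is a trace-norm guarantee that survives the adversary's selection of outcomes, for a statistically optimal measurement.

The circuit in Section 6 is a many-preimage version of the proof of quantumness in [BKVV20]. We analyze it with Zhandry's technique [Zha19].

**Necessity of cryptography.** Bartusek and Shalit [BS26] derive key agreement from classical tests of non-commutation. Our hypothesis is only that an estimator is accurate. The proof uses boosting in the style of [Imp95, TTV09].

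## 2 Technical overview

### 2.1 Lower bound

The attack of [ABCL25] couples the outcome distributions of two distant states. This requires likelihood ratios, which may be hard to compute.

We start with any efficient guess for the likelihood ratio and run the corresponding attack. This defines an encryption scheme: to encrypt a bit, measure one of the two states and attack the outcomes. A robust estimator decrypts. Either the scheme is secure, or an eavesdropper gives a better guess. A squared-error potential bounds the number of improvements, so some scheme in the sequence is secure.

### 2.2 Tomography algorithm

**Born's rule is a degree bound.** Consider a measurement whose outcome is a vector $\xi$ of phases, with density $\xi^\dagger\rho\xi$. For a bounded observable $W$, the statistic $\xi^\dagger W\xi$ can have standard deviation of order $\sqrt d$. An adversary who selects its upper tail shifts the mean by about $\gamma\sqrt d$.

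However, the selected outcomes no longer have a quadratic density. We show that under any nonnegative quadratic density the mean moves by only $O(1)$. It therefore suffices to stop the adversary from creating correlations among three or more phases.

**Enforcing the degree bound.** The public key contains noisy versions of $As_j$ and $A^\top t_j$, for secret short vectors $s_j,t_j$. These let the device multiply basis vector $j$ by a phase determined by
$$\theta_j=t_j^\top As_j+\alpha^\top s_j+\beta^\top t_j,$$
where $(\alpha,\beta)$ is part of its outcome. The estimator can compute $\theta_j$ from the secrets.

A signed sum of three or more $\theta_j$ has two terms of equal sign, say $\theta_1+\theta_2$. Add small vectors $(\sigma,\tau)$ to $(s_1,t_1)$ and subtract them from $(s_2,t_2)$. The terms involving $(\alpha,\beta)$, which the adversary controls, do not change. A new term $2\tau^\top A\sigma$ appears. This is the shared key of a lattice key exchange, so its phase is pseudorandom and the correlation vanishes.

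For $\theta_1-\theta_2$, the two shifts must have the same sign, and the new term cancels. The pair correlations, which carry the state, therefore survive.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$ for the trace, Hilbert–Schmidt and operator norms of a matrix. Distances between distributions are in total variation. Circuits may use arbitrary two-qubit gates, so any fixed $\rho$ can be prepared with $\mathrm{poly}(d)$ gates. The constant $C$ may change from line to line.

Let $\mathbb U=\{\pm1,\pm\mathrm i\}$ and $D=2d$. Densities on $\mathbb U^D$ are taken with respect to the uniform distribution. Each $z\in\mathbb U^D$ is uniquely of the form
$$z=(x+\mathrm iy)/(1+\mathrm i),\qquad x,y\in\{\pm1\}^D. \tag{1}$$

A *phase vector* has entries of modulus one. For a phase vector $\xi$ and $T\in\{0,\pm1\}^D$, put $\xi^T=\prod_j\xi_j^{T_j}$. Let $|T|$ be the number of nonzero entries of $T$, and let $\mathcal T=\{T:|T|\ge3\}$.

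### 3.2 Two probabilistic facts

**Fact 3.1.** *A nonnegative polynomial $f$ of degree at most two in independent uniform signs satisfies $(\mathbb Ef^2)^{1/2}\le9\,\mathbb Ef$.*

This follows from Bonami's inequality $\|f\|_{L_4}\le3\|f\|_{L_2}$ [O'D14] and Hölder's inequality $\|f\|_{L_2}\le\|f\|_{L_1}^{1/3}\|f\|_{L_4}^{2/3}$.

**Fact 3.2 (Martingale Bernstein inequality; see [Wai19, Chapter 2]).** *Let $Z_i$ be real and adapted to a filtration $\mathcal F_i$, with $\mathbb E[e^{|Z_i|/b}\mid\mathcal F_{i-1}]\le17$. With probability at least $1-2e^{-t}$,*
$$\Big|\sum_{i=1}^n\big(Z_i-\mathbb E[Z_i\mid\mathcal F_{i-1}]\big)\Big|\le Cb(\sqrt{nt}+t).$$

### 3.3 Learning with errors

**Assumption 3.3.** *For every large $\lambda$ there are efficiently computable parameters $m=\mathrm{poly}(\lambda)$, $B\ge1$ and $q$, and an efficiently samplable distribution $\chi$ on the integers in $[-B,B]$, with the following properties.*

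- *The modulus $q$ is a power of two, and $(2^{\lambda+1}mB)^4\le q\le2^{\mathrm{poly}(\lambda)}$.*
- *Let $k=\mathrm{poly}(\lambda)$, let $A\in\mathbb Z_q^{k\times m}$ be uniform, and let $s\sim\chi^m$ and $e\sim\chi^k$. No quantum circuit of size $2^\lambda$ distinguishes $(A,As+e)$ from uniform with advantage more than $2^{-\lambda}$.*

This is LWE [Reg09] in its short-secret form [ACPS09], with subexponential hardness and modulus. We have rescaled so that $\lambda$ is a small power of the dimension $m$.

Fix a power of two $K\in[2^\lambda mB,2^{\lambda+1}mB]$, and put $L=K^2$ and $\omega=e^{2\pi\mathrm i/q}$. Then $q\ge K^4$. Write $\mathcal B_K=\{0,\dots,K-1\}$, and define $\mathcal B_L$ likewise.

The next lemma is the security argument for the encryption scheme of [LP11].

**Lemma 3.4.** *Let $A\in\mathbb Z_q^{m\times m}$ be uniform, let $\sigma,\tau,e,f\sim\chi^m$, and let $e'\sim\chi$. Put*
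$$a=A\sigma+e,\qquad b=A^\top\tau+f,\qquad \kappa=a^\top\tau+e'.$$
*For large $\lambda$, circuits of size $2^{\lambda-1}$ distinguish $(A,a,b,\kappa)$ from uniform with advantage at most $2\cdot2^{-\lambda}$.*

*Proof.* First replace $a$ by a uniform vector, using a reduction that samples $\tau,f,e'$ itself. Then $(b,\kappa)$ consists of $m+1$ LWE samples with secret $\tau$, so it too can be replaced by a uniform vector. ∎

## 4 Lower bound

In this section $d,n,\gamma,\varepsilon$ are fixed and $\lambda$ grows. *Efficient* means uniform quantum polynomial time in $\lambda$. A scheme is *$\varepsilon$-robust* if, for every state and every efficient adversary, $\Pr[\|\hat\rho-\rho\|_1\le\varepsilon]\ge0.99$ for all large $\lambda$. For $n$ large enough, Theorem 1.2 gives such a scheme with $\varepsilon=O(\gamma)$.

**Theorem 4.1.** *Suppose that an efficient scheme is $\varepsilon$-robust, where $0<\varepsilon\le\min\{1/4,\gamma\sqrt d/800\}$. For every constant $\eta>0$ there is an efficient public-key encryption scheme, with classical keys and ciphertexts, such that for a uniformly random plaintext bit:*

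1. *decryption succeeds with probability at least $0.97$ for all large $\lambda$;*
2. *every efficient eavesdropper succeeds with probability at most $1/2+\eta$ for infinitely many $\lambda$.*

*Unconditionally, no such robust scheme exists whose estimator uses only $\mathsf{pk}$.*

Restricting to a subspace gives the same result for rank $r\ge2$, with $\sqrt{r/2}$ in place of $\sqrt d$.

### 4.1 The hard states and a swapping attack

Let $\vartheta$ be the power of two in $(\varepsilon,2\varepsilon]$. For a uniformly random non-identity Pauli operator $P$, put
$$\rho_b=\frac{\mathbb I+(-1)^b\vartheta P}{d},\qquad b\in\{0,1\}.$$
The *context* is $X=(\mathsf{pk},P,i)$, where $i\in[n]$ is uniform. If $\mathcal M_i=\{M_c\}$, the outcome law for $\rho_b$ is $p(c)(1+(-1)^bg(c))$, where
$$p(c)=\frac{\mathrm{Tr}M_c}{d},\qquad g(c)=\vartheta\,\frac{\mathrm{Tr}[M_cP]}{\mathrm{Tr}M_c}.$$
We have $|g|\le1/2$ and $\mathbb E_pg=0$. Moreover,
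$$\sum_{P\ne\mathbb I}\mathrm{Tr}[M_cP]^2=d\,\mathrm{Tr}M_c^2-(\mathrm{Tr}M_c)^2\le(d-1)(\mathrm{Tr}M_c)^2,$$
so $\mathbb E_X\mathbb E_pg^2\le\vartheta^2/(d+1)$.

Draw independent outcomes $c_0$ from $\rho_0$ and $c_1$ from $\rho_1$. Their joint law is $\pi\cdot(1+G)$, where
$$\pi(c_0,c_1)=p(c_0)p(c_1)\big(1-g(c_0)g(c_1)\big),\qquad G=\frac{g(c_0)-g(c_1)}{1-g(c_0)g(c_1)}.$$
Here $\pi$ is a symmetric probability distribution, $G$ is antisymmetric, and $|G|\le1$. Inner products and norms of functions in this section are in $L_2$, averaged over $X$ and $\pi$. Then
$$\|G\|^2\le\frac43\cdot\frac{2\vartheta^2}{d+1}\le\frac{16\varepsilon^2}{d}. \tag{2}$$

**Lemma 4.2.** *Let $h(X,c_0,c_1)$ be antisymmetric in $(c_0,c_1)$, and put $h_+=\max\{h,0\}$. Swap the two outcomes with probability $h_+/(1+h_+)$. The resulting pair has density*
$$1+\frac{G-h}{1+|h|}$$
*with respect to $\pi$. Averaged over $X$, a swap occurs with probability at most $\|h\|$.*

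*Proof.* Where $h\ge0$, the new density is $(1+G)/(1+h)$. Where $h<0$, it is $1+G+(1-G)|h|/(1+|h|)$. Both equal the stated expression. The swap probability is at most $2\mathbb E_\pi h_+=\mathbb E_\pi|h|\le\|h\|$. ∎

### 4.2 Proof of Theorem 4.1

Call an antisymmetric function $h$, depending on $\lambda$, *admissible* if it satisfies two conditions:

- $\|G-h\|\le\|G\|$ for all large $\lambda$;
- for every $k$, its value can be estimated within $1/k$, with probability $1-1/k$, in time $\mathrm{poly}(\lambda,k)$.

The function $h=0$ is admissible. Each admissible $h$ defines an encryption scheme with public key $(\mathsf{pk},P)$.

To encrypt $b$, do the following independently for each $i$: draw $(c_0,c_1)$, apply the swap of Lemma 4.2, and output the entry in position $b$. We estimate $h$ with $k=\lambda$, which changes the law of each pair by $O(1/\lambda)$. To decrypt, run the estimator and output $0$ if and only if $\mathrm{Tr}[P\hat\rho]>0$.

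**Correctness.** By (2), $\|h\|\le2\|G\|\le\gamma/100$. By Markov's inequality, more than $\gamma n$ swaps occur with probability at most $0.01+o(1)$.

Consider the following efficient adversary for $\rho_b$. Given the honest outcomes, it draws their partners by measuring $\rho_{1-b}$. It then performs the swaps, unless there are more than $\gamma n$ of them. Its output agrees with an encryption of $b$ except with probability $0.01+o(1)$.

Since $\mathrm{Tr}[P\rho_b]=(-1)^b\vartheta$ and $\vartheta>\varepsilon$, robustness gives correct decryption with probability at least $0.98-o(1)$. There are finitely many pairs $(P,b)$, so one threshold for $\lambda$ serves them all.

**Security.** We may take $\eta$ rational. Suppose that an efficient eavesdropper succeeds with probability greater than $1/2+\eta$ for all large $\lambda$. Let $F(X,c)$ be the probability that it outputs $0$ when position $i$ holds $c$, earlier positions come from an encryption of $1$, and later positions come from an encryption of $0$. Put
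$$f=F(X,c_0)-F(X,c_1).$$

The positions are independent given the public key. Summing over the $n$ hybrids therefore shows that $f$ has mean greater than $2\eta/n$ on a swapped pair. Also $\mathbb E_\pi f=0$ by antisymmetry. Put $f'=f/(1+|h|)$ and $\mu=\eta/n$. Lemma 4.2 gives
$$\langle G-h,f'\rangle\ge2\mu-O(1/\lambda)\ge\mu$$
for large $\lambda$. Since $|f'|\le1$, the function $h'=h+\mu f'$ satisfies
$$\|G-h'\|^2\le\|G-h\|^2-\mu^2.$$

The function $h'$ is antisymmetric. It can be estimated efficiently, because $F$ is the acceptance probability of an efficient algorithm and $h'$ is a Lipschitz function of $(h,f)$. So $h'$ is admissible.

Starting from $h=0$, this step can occur at most $\mu^{-2}$ times. That number is independent of $\lambda$, so all algorithms remain efficient. Hence some admissible $h$ has no such eavesdropper.

Finally, if the estimator uses only $\mathsf{pk}$, then decryption is itself an eavesdropper. This is a contradiction for $\eta=1/4$. ∎

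## 5 Robust tomography algorithm

Both of our measurements come with a *decoder*, which uses $\mathsf{sk}$ to map any outcome to a phase vector $\xi\in\mathbb C^D$. They share one estimator. For $z=(u,v)\in\mathbb U^d\times\mathbb U^d$, define
$$Y(z)=4(uv^\dagger+vu^\dagger).$$

**Algorithm 1 (Estimator).**

1. Decode each received outcome to a phase vector $\xi$.
2. Round each $\xi$ to a vector $\zeta\in\mathbb U^D$, using fresh randomness. To do so, draw $g\in\mathbb U$ uniformly. Then, independently for each $j$, set $\zeta_j=z\in\mathbb U$ with probability $\frac14(1+\mathrm{Re}(\bar zg\xi_j))$.
3. Let $\bar Y$ be the average of the $n$ matrices $Y(\zeta)$. For observables, output $\hat o_k=\mathrm{Tr}[O_k\bar Y]$.
4. For tomography, keep the $r$ eigenvalues of $\bar Y$ of largest modulus, and output a nearest state in trace norm.

### 5.1 Nearly quadratic distributions

**Definition 5.1.** Let $p$ be a density on $\mathbb U^D$, and put $R=\mathbb E_p[zz^\dagger]-\mathbb I$. We call $p$ *nearly quadratic* if
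$$|p(z)-1-z^\dagger Rz|\le 1/10\qquad\text{for all }z\in\mathbb U^D.$$

Note that $R$ has zero diagonal, and that the uniform distribution is nearly quadratic. From now on, let $\rho^+=|+\rangle\langle+|\otimes\rho$, a state on $\mathbb C^D$.

**Lemma 5.2.** *Let $\zeta$ be the rounding of a random phase vector $\xi$.*

*(a) If $\sum_{T\in\mathcal T}|\mathbb E\xi^T|\le1/10$, then the law of $\zeta$ is nearly quadratic.*

*(b) Suppose that $\xi=\Lambda w$ for a fixed diagonal unitary $\Lambda$, where $w\in\mathbb U^D$ has density $\xi^\dagger\rho^+\xi$. Then the law of $\zeta$ does not depend on $\Lambda$. This law, denoted $\mathcal Q_\rho$, is nearly quadratic and satisfies $\mathbb EY(\zeta)=\rho$.*

*Proof.* The density of $\zeta$ is
$$\mathbb E\prod_j\Big(1+\tfrac12\bar z_jg\xi_j+\tfrac12z_j\bar g\bar\xi_j\Big)=\sum_{T:\ \sum_jT_j\equiv0\ (\mathrm{mod}\ 4)}2^{-|T|}\,\mathbb E[\xi^T]\,\bar z^T. \tag{3}$$
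For $j\ne k$ we have $R_{jk}=\frac14\mathbb E[\xi_j\bar\xi_k]$. So the terms with $|T|\le2$ sum to $1+z^\dagger Rz$, which proves (a).

For (b), let $\mathbf e_j$ be the $j$th coordinate vector. Then
$$\mathbb E\xi^T=\sum_{j,k}\rho^+_{jk}\,\mathbb E_{w\ {\rm uniform}}\big[\xi^{T-\mathbf e_j+\mathbf e_k}\big].$$
All exponents lie in $[-2,2]$, so a term vanishes unless $T=\mathbf e_j-\mathbf e_k$. Hence $\mathbb E\xi^T=0$ on $\mathcal T$, and $R_{jk}=\rho^+_{jk}/4$ for $j\ne k$. By (3), this determines the law of $\zeta$. The off-diagonal blocks of $\rho^+$ equal $\rho/2$, so $\mathbb E[uv^\dagger]=\rho/8$ and $\mathbb EY=\rho$. ∎

The next lemma removes the dimension from the error. Its first part uses Krivine's rounding idea [Kri79].

**Lemma 5.3.** *If $p$ is nearly quadratic, then $\|\mathbb E_pY\|_1\le8$. Moreover, for every nonzero Hermitian $O$,*
$$\mathbb E_p\exp\Big(\frac{|\mathrm{Tr}[OY]|}{16\|O\|_{\rm HS}}\Big)\le17.$$

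*Proof.* Put $W=\begin{pmatrix}0&O\\O&0\end{pmatrix}$. Then $\mathrm{Tr}[OY(z)]=4z^\dagger Wz$, and so $\mathbb E_p\mathrm{Tr}[OY]=4\,\mathrm{Tr}[WR]$.

*The mean.* Suppose that $\|O\|_{\rm op}\le1$. The real symmetric matrix
$$V=\begin{pmatrix}\mathrm{Re}\,W&-\mathrm{Im}\,W\\ \mathrm{Im}\,W&\mathrm{Re}\,W\end{pmatrix}$$
has zero diagonal and norm at most one. Its entrywise $k$th power is a principal submatrix of $V^{\otimes k}$, so it also has norm at most one.

Put $a=\ln(1+\sqrt2)$. By the power series of the sine, the entrywise sine $\sin[aV]$ has norm at most $\sinh a=1$. Thus $\mathbb I-\sin[aV]$ is a covariance matrix with unit diagonal.

Let $(x,y)$ be the signs of a centered Gaussian vector with this covariance. Two standard Gaussians with correlation $t$ have sign correlation $\frac2\pi\arcsin t$. Since $a<\pi/2$, the covariance of $(x,y)$ is $\mathbb I-cV$, where $c=2a/\pi>0.56$. The vector $z'\in\mathbb U^D$ given by (1) therefore satisfies $\mathbb E[z'z'^\dagger]=\mathbb I-cW$.

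Since $p\ge0$, we have $z^\dagger Rz\ge-1.1$ for every $z\in\mathbb U^D$. Averaging over $z'$ and using $\mathrm{Tr}R=0$ gives
$$-c\,\mathrm{Tr}[WR]\ge-1.1.$$
Thus $\mathbb E_p\mathrm{Tr}[OY]\le4.4/c<8$. Taking the supremum over $O$ proves the first claim.

*The tails.* For uniform $v\in\mathbb U$ and any $t\in\mathbb C$,
$$\mathbb Ee^{\mathrm{Re}(\bar vt)}=\cosh\Big(\frac{\mathrm{Re}\,t+\mathrm{Im}\,t}2\Big)\cosh\Big(\frac{\mathrm{Re}\,t-\mathrm{Im}\,t}2\Big)\le e^{|t|^2/4}.$$
The right side is the same expectation for a standard complex Gaussian. Let $z=(u,v)$ be uniform and $s=\pm1/(2\|O\|_{\rm HS})$. Replace $v$ by a standard complex Gaussian vector $\mathbf g$, and then average over $u$. This gives
$$\mathbb Ee^{sz^\dagger Wz}\le\mathbb Ee^{2s\,\mathrm{Re}(\mathbf g^\dagger Ou)}\le\mathbb Ee^{s^2\|O\mathbf g\|^2}=\det(\mathbb I-s^2O^2)^{-1}\le\frac43.$$
Hence $\exp(|\mathrm{Tr}[OY]|/(8\|O\|_{\rm HS}))$ has mean at most $8/3$ under the uniform distribution.

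We also have $0\le p\le1.1+z^\dagger Rz$. The upper bound has mean $1.1$ and degree two in the signs of (1). By Fact 3.1, $\|p\|_{L_2}\le9.9$. Cauchy–Schwarz now bounds the required expectation by $9.9\sqrt{8/3}<17$. ∎

### 5.2 Error of the estimator

Let $\zeta^{(i)}$ and $\zeta'^{(i)}$ be the rounded decodings of $c_i$ and $c_i'$. We use the same rounding randomness for both, so they agree when $i\notin I$.

Call a random tuple $(I,z^{(1)},\dots,z^{(n)})$ *tame* if each $z^{(i)}$ has a nearly quadratic law conditioned on $I,z^{(1)},\dots,z^{(i-1)}$.

**Definition 5.4.** A measurement with a decoder is *$\eta$-faithful* if the following hold for every $\rho$ and every adversary of size at most $2^{\lambda/4}$.

1. The law of $(\zeta^{(1)},\dots,\zeta^{(n)})$ is within $\eta$ of $\mathcal Q_\rho^{\otimes n}$.
2. Each of $(I,\zeta^{(1)},\dots,\zeta^{(n)})$ and $(I,\zeta'^{(1)},\dots,\zeta'^{(n)})$ is within $\eta$ of a tame tuple.

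The second condition covers both the outcomes that the adversary removes and those that it inserts.

**Proposition 5.5.** *With a $(\delta/6)$-faithful measurement, Algorithm 1 satisfies (a) and (b) of Theorem 1.2.*

*Proof.* Write
$$\bar Y=\frac1n\sum_{i=1}^nY(\zeta^{(i)})+\frac1n\sum_{i\in I}Y(\zeta'^{(i)})-\frac1n\sum_{i\in I}Y(\zeta^{(i)}). \tag{4}$$

Consider first a tame tuple, with the filtration that reveals $I$ and then each $z^{(i)}$ in turn. Split $\frac1n\sum_{i\in I}Y(z^{(i)})$ into the sum $\Gamma$ of its conditional means and the martingale remainder $E$. Lemma 5.3 gives $\|\Gamma\|_1\le8|I|/n$. By Lemma 5.3 and Fact 3.2, each fixed $O$ satisfies
$$|\mathrm{Tr}[OE]|\le C\|O\|_{\rm HS}\big(\sqrt{t/n}+t/n\big) \tag{5}$$
except with probability $2e^{-t}$.

Apply (5) to the projectors onto a $1/4$-net of the unit sphere. Such a net has at most $9^{2d}$ points, and it determines $\|E\|_{\rm op}$ within a factor of two. With $\ell=d+\log(1/\delta)$, we obtain
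$$\|E\|_{\rm op}\le C\big(\sqrt{\ell/n}+\ell/n\big) \tag{6}$$
except with probability $\delta/12$. With the same failure probability, (5) holds for all of $O_1,\dots,O_M$ with $t=O(\log(2M/\delta))$.

The existence of a splitting with these bounds is an event determined by the tuple. By faithfulness, it holds for each of the last two sums in (4), except with probability $\delta/3$ each. The same argument applies to the first sum, with $\Gamma=\rho$. So with probability at least $1-\delta$,
$$\bar Y=\rho+\Gamma+E,\qquad\|\Gamma\|_1\le16\gamma,$$
where $E$ satisfies (6) and the bounds (5) for all $O_k$. This proves (b).

For (a), let $\|\cdot\|_{(2r)}$ be the sum of the largest $\min\{2r,d\}$ singular values, and let $\bar Y_r$ be the truncation in step 4. By Mirsky's theorem, $\bar Y_r$ is a best rank-$r$ approximation of $\bar Y$ in every unitarily invariant norm. Since $\bar Y_r-\rho$ has rank at most $2r$,
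$$\|\bar Y_r-\rho\|_1=\|\bar Y_r-\rho\|_{(2r)}\le2\|\bar Y-\rho\|_{(2r)}\le32\gamma+4r\|E\|_{\rm op}.$$
Passing to a nearest state at most doubles the error. This proves (a) when $n\ge\ell$. When $n<\ell$ the claim is trivial, because two states are at distance at most two. ∎

### 5.3 The measurement

Each copy has its own independent key. We describe one copy.

**Algorithm 2 (Public measurement from LWE).**

*Keys.* Draw $A\in\mathbb Z_q^{m\times m}$ uniformly. For each $j\in[D]$, draw $s_j,t_j,e_j,f_j$ uniformly from $\mathcal B_K^m$. Keep these secret, and publish $A$ together with
$$a_j=As_j+e_j,\qquad b_j=A^\top t_j+f_j.$$

*Device.*

1. Append $|+\rangle$ to the input, and apply the isometry $|j\rangle\mapsto|j\rangle|\Phi_j\rangle$, where
$$|\Phi_j\rangle=L^{-m}\sum_{x,y\in\mathcal B_L^m}\omega^{\,y^\top Ax+y^\top a_j+b_j^\top x}\,|x,y\rangle.$$
2. Apply the Fourier transform over $\mathbb Z_q^{2m}$ to the second register and measure it, obtaining $(\alpha,\beta)$.
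3. Measure the first register with the POVM $\{4^{-D}ww^\dagger\}_{w\in\mathbb U^D}$. Output $c=(\alpha,\beta,w)$.

*Decoder.* Given any $(\alpha,\beta,w)\in\mathbb Z_q^m\times\mathbb Z_q^m\times\mathbb U^D$, return
$$\xi_j=w_j\,\omega^{\theta_j},\qquad\theta_j=t_j^\top As_j+\alpha^\top s_j+\beta^\top t_j.$$

To implement step 3, draw $w^0\in\mathbb U^D$ uniformly, apply $\mathrm{diag}(\bar w^0)$, and measure in the Hadamard basis. On result $k$, report $w_j=w_j^0(-1)^{j\cdot k}$, viewing indices as bit strings. All parts of the algorithm run in time $\mathrm{poly}(d,\lambda)$.

**Lemma 5.6 (Honest outcomes).** *For every choice of keys, the rounded decoding of an honest outcome is within $O(2^{-\lambda/2})$ of $\mathcal Q_\rho$.*

*Proof.* The exponent in $|\Phi_j\rangle$ equals
$$(y+t_j)^\top A(x+s_j)-t_j^\top As_j+(y^\top e_j+f_j^\top x).$$
Dropping the last bracket changes each phase by at most $4\pi mKL/q=O(2^{-\lambda})$. Translating the box $\mathcal B_L^{2m}$ by $(s_j,t_j)$ replaces at most a fraction $2mK/L=O(2^{-\lambda})$ of its points. So $|\Phi_j\rangle$ is within $O(2^{-\lambda/2})$ in norm of
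$$\omega^{-t_j^\top As_j}\,L^{-m}\sum_{x,y\in\mathcal B_L^m}\omega^{y^\top Ax}\,|x-s_j,\,y-t_j\rangle. \tag{7}$$
Substituting (7) for $|\Phi_j\rangle$ changes the isometry by $O(2^{-\lambda/2})$ in operator norm.

Take the Fourier kernel to be $q^{-m}\omega^{\alpha^\top x+\beta^\top y}$. The amplitude of (7) at $(\alpha,\beta)$ is then $\omega^{-\theta_j}$ times a number independent of $j$. So after the substitution, step 2 leaves the first register in the state $\Lambda^\dagger\rho^+\Lambda$, where $\Lambda=\mathrm{diag}(\omega^{\theta_j})$. The outcome $w$ has density $\xi^\dagger\rho^+\xi$ with $\xi=\Lambda w$. Now apply Lemma 5.2(b). ∎

### 5.4 Forged outcomes have no higher correlations

**Lemma 5.7.** *Suppose that $d\le\lambda$ and $\lambda$ is large. Let a circuit of size at most $2^{\lambda-2}$ receive one public key and output an outcome $c$ and a bit $F$. Let $\xi$ be the decoding of $c$. Then for every $T\in\mathcal T$,*
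$$|\mathbb E[F\xi^T]|=O(2^{-\lambda}),$$
*where the expectation includes the choice of the key.*

*Proof.* Two nonzero entries of $T$ have the same sign. After relabeling, and conjugating if necessary, we may assume $T_1=T_2=1$.

We build a distinguisher for Lemma 3.4. On input $(A,a,b,\kappa)$, it samples all $s_j,t_j,e_j,f_j$ and computes all $a_j,b_j$ as in Algorithm 2. It then replaces
$$a_1,\ a_2,\ b_1,\ b_2\qquad\text{by}\qquad a_1+a,\ \ a_2-a,\ \ b_1+b,\ \ b_2-b.$$
It runs the circuit on this public key and obtains $(\alpha,\beta,w)$ and $F$. It computes the numbers $\theta_j$ from the vectors that it sampled, and forms
$$\Xi=w^T\,\omega^{\,\sum_jT_j\theta_j+(t_1-t_2)^\top a+b^\top(s_1-s_2)+2\kappa}.$$

*Uniform input.* Here $\kappa$ is independent of all other quantities, and $\mathbb E\omega^{2\kappa}=0$ because $q>2$. Therefore $\mathbb E[F\Xi]=0$.

*LWE input.* Here the public key is exactly the one belonging to the shifted secrets
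$$(s_1,t_1,e_1,f_1)+(\sigma,\tau,e,f),\qquad(s_2,t_2,e_2,f_2)-(\sigma,\tau,e,f),$$
with the other secrets unchanged. Each of $8m$ uniform coordinates has moved by at most $B$. So the shifted secrets, jointly with $A$, are within $8mB/K\le8\cdot2^{-\lambda}$ of an honestly generated key.

Let $\theta_j^*$ and $\xi^*$ be the values decoded with the shifted secrets. In $\theta_1^*+\theta_2^*$, the changes involving $\alpha$ and $\beta$ cancel. Thus
$$\sum_jT_j\theta_j^*=\sum_jT_j\theta_j+(t_1-t_2)^\top A\sigma+\tau^\top A(s_1-s_2)+2\tau^\top A\sigma\pmod q.$$
The exponent of $\omega$ in $\Xi$ differs from this by
$$(t_1-t_2)^\top e+f^\top(s_1-s_2)+2e^\top\tau+2e'.$$
This integer has absolute value at most $6mKB$. Since $q\ge K^4$, we get $|\Xi-(\xi^*)^T|=O(2^{-\lambda})$. Hence $\mathbb E[F\Xi]$ is within $O(2^{-\lambda})$ of the expectation in the statement.

Let the distinguisher accept with probability $(1+\mathrm{Re}(F\Xi))/2$, computed to precision $2^{-\lambda}$. Its size is at most $2^{\lambda-2}+\mathrm{poly}(\lambda)\le2^{\lambda-1}$. Lemma 3.4 bounds the real part of the expectation by $O(2^{-\lambda})$. The imaginary part is bounded in the same way. ∎

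**Proof of Theorem 1.2.** We check faithfulness. Lemma 5.6 gives condition 1 with distance $O(n2^{-\lambda/2})$.

For condition 2, take either of the two tuples and fix $i$. Let $\mathsf H_i$ be the history, consisting of $I$ and the first $i-1$ rounded vectors. It takes at most $2^n4^{Dn}$ values.

For each value $h$, consider the following circuit, whose input is the $i$th public key.

1. It generates the other $n-1$ key pairs.
2. It prepares and measures $n$ copies of $\rho$, and runs the adversary.
3. It computes $\mathsf H_i$, which does not require the $i$th secret key.
4. It outputs $F=\mathbf 1[\mathsf H_i=h]$, together with $c_i$ or $c_i'$ according to the tuple.

This circuit has size at most $2^{\lambda/4}+\mathrm{poly}(\lambda)$, so Lemma 5.7 applies. Let $\xi$ be the $i$th decoded vector. Summing over $h$ and $T$ gives
$$\mathbb E\sum_{T\in\mathcal T}\big|\mathbb E[\xi^T\mid\mathsf H_i]\big|=\sum_h\sum_{T\in\mathcal T}\big|\mathbb E[\mathbf 1[\mathsf H_i=h]\,\xi^T]\big|=O\big(2^n4^{Dn}3^D2^{-\lambda}\big).$$

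Apply Markov's inequality, Lemma 5.2(a), and a union bound over $i$. Except with probability $2^{O(nd)-\lambda}$, every conditional law encountered along the tuple is nearly quadratic. Replacing all other conditional laws by the uniform distribution gives a tame tuple within this distance.

For $\lambda\ge C(nd+\log(1/\delta))$, both distances are at most $\delta/6$. Proposition 5.5 completes the proof. ∎

## 6 Small measurements in the random oracle model

We now prove Theorem 1.3. All parties have quantum access to a uniformly random function $H:\Omega\to\mathbb U$, through the gate $|z,a\rangle\mapsto H(z)^a|z,a\rangle$ for $a\in\mathbb Z_4$. The state and the adversary's circuit are fixed before $H$ is drawn. We use two known tools.

**Fact 6.1 (Gadget trapdoors [MP12]).** *For some $k$ with $2m\le k=O(m\log q+\lambda)$, one can efficiently sample $A\in\mathbb Z_q^{k\times m}$, within $2^{-\lambda}$ of uniform, together with a trapdoor. The trapdoor efficiently computes a function $\mathrm{Inv}:\mathbb Z_q^k\to\mathbb Z_q^m$ such that $\mathrm{Inv}(Ax+e)=x$ whenever $\|e\|_\infty<q/(4k)$.*

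**Fact 6.2 (Recording queries [Zha19]).** *With measurements deferred, the final state of an oracle circuit of size $S$ has the form*
$$\sum_\Delta H^\Delta|\psi_\Delta\rangle,\qquad H^\Delta=\prod_{z\in\Omega}H(z)^{\Delta(z)}.$$
*Here $\Delta:\Omega\to\mathbb Z_4$ has at most $S$ nonzero values, and $|\psi_\Delta\rangle$ does not depend on $H$. A circuit of size $S^2\,\mathrm{poly}(\log S,\log|\Omega|)$, with no oracle, samples $\Delta$ with probability $\|\psi_\Delta\|^2$.*

The sampler stores $\Delta$ as a sorted list, and a query adds $a$ to $\Delta(z)$.

Identify $[D]$ with $\{0,1\}^{N+1}$, and take $\Omega=[n]\times[D]\times\mathbb Z_q^m$.

**Algorithm 3 (Public measurement with a random oracle).**

*Keys.* Sample $A$ with its trapdoor. For $l=1,\dots,N+1$, draw $s^{(l)}\sim\chi^m$ and $e^{(l)}\sim\chi^k$. Publish $A$ and the vectors $a^{(l)}=As^{(l)}+e^{(l)}$. Write $a_j=\sum_lj_la^{(l)}$, and define $s_j$ and $e_j$ likewise.

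*Device $i$.*

1. Append $|+\rangle$ to the input, and apply the isometry proportional to
$$|j\rangle\mapsto\sum_{x\in\mathbb Z_q^m}\sum_{e\in\mathcal B_L^k}|j,x\rangle\,|Ax+a_j+e\rangle.$$
2. Measure the last register, obtaining $y$.
3. Multiply $|j,x\rangle$ by $H(i,j,x)$.
4. Measure all remaining qubits in the Hadamard basis, obtaining $w$. Output $(y,w)$.

*Decoder.* Put $x_j=\mathrm{Inv}(y)-s_j$, and return
$$\xi_j=\overline{H(i,j,x_j)}\,(-1)^{w\cdot(j,x_j)},$$
where $(j,x_j)$ is read as a bit string.

**Proof of Theorem 1.3.** The circuit size is clear, so we check faithfulness. For $C$ large, we have $D^2\le2^\lambda$ and $4k(N+1)\le2^\lambda$.

*Honest outcomes.* Dropping $e_j$ from $a_j$ translates $\mathcal B_L^k$ by at most $(N+1)B$ in each coordinate. This changes the isometry by $O(2^{-\lambda/2})$. After this change, step 2 maps $\sum_j\phi_j|j\rangle$ to $\sum_j\phi_j|j,x_j\rangle$, since $L<q/(4k)$.

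Given $y$, the joint probability of $w$ and the $D$ values $H(i,j,x_j)$ is proportional to $\xi^\dagger\rho^+\xi$. For each $w$, these values are in bijection with $\xi\in\mathbb U^D$. So $\xi$ has density $\xi^\dagger\rho^+\xi$. Different copies use disjoint parts of the oracle. Lemma 5.2(b) therefore gives condition 1 with distance $O(n2^{-\lambda/2})$.

*At most one recorded point per fiber.* The sets $\{(i,j,x-s_j):j\in[D]\}$, indexed by $(i,x)$, partition $\Omega$. Call them *fibers*. Decoding any outcome reads $H$ on exactly one fiber.

View state preparation, the devices and the adversary as one oracle circuit, of size at most $2^{\lambda/4+1}$, and apply Fact 6.2. Call $\Delta$ *bad* if it is nonzero at two points $(i,j,x)$ and $(i,j',x')$ of one fiber. In that case $j\ne j'$ and
$$\|A(x-x')+a_j-a_{j'}\|_\infty=\|e_j-e_{j'}\|_\infty\le(N+1)B. \tag{8}$$
Using only the public key, a circuit of size $2^{\lambda/2}\mathrm{poly}(\lambda)$ can sample $\Delta$ and search its support for a pair with $j\ne j'$ that satisfies the bound in (8).

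If $A$ and the $a^{(l)}$ were uniform, then $a_j-a_{j'}$ would be uniform and independent of $A$. Such a pair would then exist with probability at most
$$D^2q^m\Big(\frac{2(N+1)B+1}{q}\Big)^k\le D^2q^{m-3k/4}\le2^{-\lambda}.$$
By Fact 6.1 and $N+1$ applications of Assumption 3.3, the probability of a bad $\Delta$ in the real experiment is at most $(N+3)2^{-\lambda}$.

*Forged outcomes.* For each choice of keys, delete the bad terms from the joint vector $\sum_H|H\rangle\sum_\Delta H^\Delta|\psi_\Delta\rangle$, and normalize. The characters $H^\Delta$ are orthogonal, so this moves the normalized vector by trace distance equal to the square root of the bad weight. By concavity, the joint law of the keys, $H$ and the circuit's output changes by at most $\sqrt{(N+3)2^{-\lambda}}$.

In the modified experiment, measure all registers of the circuit. Take either tuple in Definition 5.4 and fix $i$. Condition on the keys, on the measured registers, and on $H$ outside the fiber used to decode position $i$.

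No remaining $\Delta$ involves two points of that fiber. So the conditional density of its oracle values $H_1,\dots,H_D$ has the form
$$\Big|\phi_0+\sum_{j=1}^D\phi_j(H_j)\Big|^2$$
for a constant $\phi_0$ and functions $\phi_j$. This is a sum of functions of at most two coordinates. Hence the conditional expectation of $\xi^T$ is zero for every $T\in\mathcal T$.

The history is determined by the conditioned data and independent rounding randomness. By Lemma 5.2(a), the modified tuple is tame.

For $\lambda\ge C\log(nd/\delta)$, all distances above are at most $\delta/6$. Proposition 5.5 completes the proof. ∎
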